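# An entropy principle for sum-of-ratios optimization with a large exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing the $L_q$ norm of a vector of linear ratios over a polytope on which the denominators are positive, and ask where the solutions go as $q\to\infty$. For linear residuals the classical answer is the strict, or lexicographic, Chebyshev solution. Ratios obey a different rule. If the Chebyshev value is positive, the optimal sets converge, and every point of the limit minimizes, among all Chebyshev solutions, the largest entropy of a Lagrange multiplier. The same entropy function governs stationary points and local minima. In a two-view triangulation, the limit has all four residuals at the maximum level although two of them could be zero. In general, locating the limit even approximately is $\mathcal{NP}$-hard.

**Key words:** Global optimization, sum-of-ratios optimization, Pólya algorithm, strict approximation, entropy, multiple-view geometry.

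## 1 Introduction

Many estimation problems of multiple-view geometry ask for a point that minimizes a norm of a vector of linear ratios. The choice of norm matters. The $L_\infty$, or Chebyshev, problem is quasiconvex [11], whereas a sum of ratios is $\mathcal{NP}$-hard to minimize [9, 16], and a local least-squares solution needs a separate test of global optimality [12]. Kuno and Masaki [15] gave a branch-and-bound algorithm for the $L_q$ norm with any positive integer $q$. The linear programs in their bounding operation do not depend on $q$ at all. This invites a question about the problem itself: as $q$ grows, which Chebyshev solution do the optimal solutions approach, and does the nonconvexity disappear on the way?

Passing to this limit is known as the Pólya algorithm [17]. For linear residuals, Descloux [5] proved convergence to the *strict* solution of Rice [18], which minimizes the largest residual, then the second largest, and so on. The error is $O(1/q)$ in the unconstrained case [8], and convergence to the strict solution extends to polyhedral constraints [14]. For the related exponential penalty in linear programming, Cominetti and San Martín [2] showed that the dual trajectory tends to a multiplier of maximum entropy. In these convex problems all primal solutions share the same multipliers, so entropy has no say in the choice among them. For ratios the multipliers vary with the denominators (cf. [3]). We know of no earlier description of the limit in this case.

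We show that this variation takes precedence over the lexicographic rule. Suppose the Chebyshev value is positive, and let $h(z)$ be the largest entropy of a multiplier at a Chebyshev solution $z$. Then the optimal sets converge to a set of *minimizers* of $h$. Limits of stationary points are stationary for $h$, and strict local minima of $h$ attract local minima of the $L_q$ norm. If $h$ has several minimizers, we do not determine which of them survive. This happens in the linear case, where $h$ is constant, so our theorem complements that of Descloux. Under a mild condition, however, almost every choice of denominators gives a single minimizer.

Section 2 defines $h$ and illustrates it on triangulation. Section 3 proves the limit theorem. Section 4 derives its consequences for the strict rule, the rate of convergence and computational complexity.

## 2 Sum-of-ratios problem and its Chebyshev limit

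Let $D\subset\mathbb R^n$ be a nonempty polytope, and let $c_i,d_i$ be affine functions with $d_i>0$ on $D$. Put $f_i=c_i/d_i$ for $i=1,\dots,r$. For real $q\ge2$, we consider

$$
\left|\begin{array}{ll}\text{minimize}& F_q(x)=\displaystyle\sum_{i=1}^r|f_i(x)|^q\\ \text{subject to}& x\in D,\end{array}\right. \tag{1}
$$

and denote its optimal set by $S_q$. A point $x\in D$ is *stationary* if $\nabla F_q(x)^\top(y-x)\ge0$ for all $y\in D$. Every local minimizer is stationary.

The Chebyshev value is $\tau=\min_{x\in D}\max_i|f_i(x)|$. If $\tau=0$, then $S_q$ does not depend on $q$. We therefore assume $\tau>0$ throughout, and scale the numerators so that $\tau=1$. The Chebyshev solutions form the polytope

$$Z=\{x\in D\mid |c_i(x)|\le d_i(x),\ i=1,\dots,r\}.$$

A point is *strict* if its residuals $|f_i|$, sorted in nonincreasing order, are lexicographically minimal over $D$.

### 2.1 Entropy of a Chebyshev solution

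Fix a point $z^\circ$ in the relative interior of $Z$. Call the ratios indexed by $I=\{i\mid |f_i(z^\circ)|=1\}$ *critical*. This set is nonempty. After changing the signs of some numerators, we may assume $f_i(z^\circ)=1$ for $i\in I$. The affine function $e_i=c_i-d_i$ is then nonpositive on $Z$ and zero at $z^\circ$, so it vanishes on $Z$. Thus

$$f_i=1+e_i/d_i,\qquad i\in I.$$

A point of $Z$ at which a noncritical residual equals one is not strict, since $z^\circ$ has fewer residuals equal to one.

Write $e=(e_i)_{i\in I}$ and

$$W=\{s\,e(y)\mid s\ge0,\ y\in D\}\subset\mathbb R^I .$$

This is a polyhedral cone, and

$$w\in W,\ w\le0\quad\Longrightarrow\quad w=0. \tag{2}$$

Indeed, if $y\in D$ and $e(y)\le0$, then $z^\circ+t(y-z^\circ)\in Z$ for small $t>0$, which forces $e(y)=0$.

Direct differentiation gives

$$\nabla f_i(x)^\top(y-x)=\frac{d_i(y)}{d_i(x)}\bigl(f_i(y)-f_i(x)\bigr). \tag{3}$$

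For $x=z\in Z$ and $i\in I$, this equals $e_i(y)/d_i(z)$. Hence the Lagrange multipliers of the Chebyshev problem at $z$ form the set

$$\Lambda(z)=\Bigl\{\lambda\in\mathbb R^I_+\Bigm| \sum_{i\in I}\lambda_i=1,\ \ \sum_{i\in I}\frac{\lambda_iw_i}{d_i(z)}\ge0\ \ \forall w\in W\Bigr\}.$$

No multiplier can put weight on a noncritical ratio, as the direction $z^\circ-z$ shows. With $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$, define

$$h(z)=\max_{\lambda\in\Lambda(z)}H(\lambda),\qquad h^*=\min_{z\in Z}h(z). \tag{4}$$

Proposition 3.1 below shows that both extrema exist.

Suppose in particular that $W$ is a hyperplane. By (2), it has a normal vector $\mu>0$, and $\Lambda(z)$ consists of the single vector

$$\lambda_i(z)=\frac{\mu_id_i(z)}{\sum_{j\in I}\mu_jd_j(z)},\qquad i\in I. \tag{5}$$

If $Z$ meets the interior of $D$, then $W$ is a subspace of dimension $n-\dim Z$. In that case (5) applies exactly when $|I|$ takes its least possible value, $n-\dim Z+1$.

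### 2.2 An example in computer vision

Place two pinhole cameras of focal length 2 at $(0,0,-5)$ and $(-5,0,0)$. Both are aimed at the origin, with vertical axis $x_2$. Let the measured image points be $(0,-1)$ and $(0,1)$. Up to sign, the reprojection residuals are

$$f_1=1+\frac{2x_2}{x_3+5},\quad f_2=1-\frac{2x_2}{x_1+5},\quad f_3=\frac{2x_1}{x_3+5},\quad f_4=\frac{2x_3}{x_1+5}.$$

Take $D=[-4,6]\times[-1,1]\times[-4,6]$. Then $\tau=1$ and $I=\{1,2\}$, and $Z$ is the quadrilateral with vertices

$$(5,0,5),\quad(-\tfrac53,0,-\tfrac53),\quad(1,0,-3),\quad(-3,0,1).$$

The only strict solution is the origin, with residuals $(1,1,0,0)$.

By (5), $\lambda_1=(x_3+5)/(x_1+x_3+10)$. Its values at the four vertices are $\frac12,\frac12,\frac14,\frac34$, so $h$ is minimized exactly at the last two. Theorem 3.5, together with the symmetry $(x_1,x_2,x_3)\mapsto(x_3,-x_2,x_1)$, will give

$$S_q\to\{(1,0,-3),\,(-3,0,1)\},\qquad \min_DF_q\to4\cdot3^{-3/4}.$$

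At both limit points the absolute residuals are $(1,1,1,1)$, the worst values a Chebyshev solution can have. The strict solution, on the other hand, *maximizes* $h$.

## 3 Behavior for large exponents

Our plan is to magnify a neighborhood of $Z$ by the factor $q$, in the spirit of an asymptotic development by $\Gamma$-convergence [1]. Constants in $O(\cdot)$ may depend on the instance but not on $q$.

### 3.1 Exponential program

For $z\in D$, let

$$\varphi(z)=\min_{w\in W}\ \sum_{i\in I}\exp\bigl(w_i/d_i(z)\bigr). \tag{6}$$

The relation between (4) and (6) is an instance of geometric programming duality [7].

**Proposition 3.1.** *Problem (6) has a unique solution $w(z)$. The function $\varphi$ is continuously differentiable in the values $d_i(z)$, and*

$$\nabla\varphi(z)=-\sum_{i\in I}\frac{w_i(z)}{d_i(z)^2}\exp\Bigl(\frac{w_i(z)}{d_i(z)}\Bigr)\nabla d_i . \tag{7}$$

*Moreover, $\varphi=\exp h$ on $Z$.*

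*Proof.* By (2) and compactness, there is $\gamma>0$ with $\max_iw_i\ge\gamma\|w\|$ on $W$. The objective of (6) is therefore coercive on $W$, locally uniformly in the positive numbers $d_i(z)$. It is also strictly convex. Hence its minimizer is unique and continuous in these numbers, and Danskin's theorem [4] gives the differentiability and (7).

Since $W$ is a convex cone, $\bar w\in W$ solves (6) if and only if

$$\pi^\top w\ge0\ \ \forall w\in W,\qquad \pi^\top\bar w=0,\qquad\text{where }\ \pi_i=\frac{\exp(\bar w_i/d_i(z))}{d_i(z)}. \tag{8}$$

For $\lambda\in\Lambda(z)$ and $\bar w=w(z)$, Jensen's inequality gives

$$\log\varphi(z)\ge H(\lambda)+\sum_{i\in I}\lambda_i\bar w_i/d_i(z)\ge H(\lambda).$$

By (8), the vector $\lambda_i=\pi_id_i(z)/\varphi(z)$ belongs to $\Lambda(z)$ and attains equality in both places. $\square$

The next two lemmas compare $F_q$ with $\varphi$ from below and from above.

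**Lemma 3.2.** *Fix $K\ge1$. Let $x\in D$ satisfy $F_q(x)\le K$, let $z$ be the point of $Z$ nearest to $x$, and put $w=q\,e(x)\in W$. Then, uniformly in $x$ as $q\to\infty$, we have $\|x-z\|=O(1/q)$ and $\|w\|=O(1)$. For $i\in I$, both $f_i(x)^q$ and $f_i(x)^{q-1}$ equal $\exp(w_i/d_i(z))+O(1/q)$. In particular,*

$$F_q(x)\ge\varphi(z)-O(1/q). \tag{9}$$

*Proof.* Every $|f_i(x)|$ is at most $K^{1/q}=1+O(1/q)$. Thus $x$ violates the linear inequalities defining $Z$ by $O(1/q)$. Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant multiple of the largest violation, so $\|x-z\|=O(1/q)$. Since $e(z)=0$, the vector $w$ is bounded. The remaining claims follow from $f_i(x)=1+w_i/(q\,d_i(x))$. $\square$

**Lemma 3.3.** *For each $z\in Z$ and all large $q$, there is $y_q\in D$ such that*

$$\|y_q-z\|=O\Bigl(\frac{\log q}q\Bigr),\qquad F_q(y_q)=\varphi(z)+O\Bigl(\frac{\log q}q\Bigr).$$

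*Proof.* Write $w(z)=s\,e(y)$ with $s\ge0$ and $y\in D$. Choose $\delta>0$ such that $|c_i(z^\circ)|\le d_i(z^\circ)-\delta$ for $i\notin I$, and let $\bar d$ bound all denominators on $D$. Put

$$t=\frac{\bar d\log q}{\delta q},\qquad y_q=\Bigl(1-t-\frac sq\Bigr)z+tz^\circ+\frac sq\,y .$$

For large $q$, this point lies in $D$, at distance $O(\log q/q)$ from $z$. Since $e(y_q)=w(z)/q$, the critical terms of $F_q(y_q)$ sum to $\varphi(z)+O(\log q/q)$.

For $i\notin I$, convexity gives $|c_i(y_q)|-d_i(y_q)\le-t\delta+O(1/q)$. Hence $|f_i(y_q)|\le1-(\log q-O(1))/q$, and so $|f_i(y_q)|^q=O(1/q)$. $\square$

### 3.2 Stationary points

Stationary points are not assumed to have small objective values, so they need a separate argument.

**Lemma 3.4.** *Uniformly over the stationary points $x$ of (1), as $q\to\infty$,*

$$F_q(x)=O(1),\qquad q|f_i(x)|^{q-1}=O(1)\quad(i\notin I). \tag{10}$$

*If stationary points $x$ converge to $\bar z$ along a sequence $q\to\infty$, then $\bar z\in Z$, $F_q(x)\to\varphi(\bar z)$, and*

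$$\nabla\varphi(\bar z)^\top(y-\bar z)\ge0\qquad\forall y\in Z. \tag{11}$$

*Proof.* Put $\rho_i(y)=d_i(y)/d_i(x)$. For $x,y\in D$, these numbers lie between two positive constants. By (3) and the convexity of $|\cdot|^q$,

$$0\le\nabla F_q(x)^\top(y-x)\le\sum_{i=1}^r\rho_i(y)\bigl(|f_i(y)|^q-|f_i(x)|^q\bigr).$$

Taking $y=z^\circ$ gives $F_q(x)=O(1)$, so Lemma 3.2 applies.

Put $w=q\,e(x)$ and $b_i=q|f_i(x)|^{q-1}$. For large $q$, (3) and stationarity give $A(y)+B(y)\ge0$ for all $y\in D$, where

$$A(y)=\sum_{i\in I}\frac{f_i(x)^{q-1}}{d_i(x)}\bigl(q\,e_i(y)-w_i\rho_i(y)\bigr),\qquad B(y)=\sum_{i\notin I}b_i\,\rho_i(y)\bigl(|f_i(y)|-|f_i(x)|\bigr).$$

Choose $\sigma\in(0,\frac12)$ with $|f_i(z^\circ)|\le1-2\sigma$ for $i\notin I$. If $|f_i(x)|\le1-\sigma$, then $b_i$ and the corresponding term of $B(z^\circ)$ are bounded. Otherwise that term is at most $-\sigma\rho_i(z^\circ)b_i$. Since $A(z^\circ)=O(1)$, every $b_i$ with $i\notin I$ is bounded. This proves (10).

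It follows that $B(y)=O(1)$ on $D$. For $y\in Z$ we have the sharper estimate

$$B(y)\le O(1)\sum_{i\notin I}b_i\max\{0,\,1-|f_i(x)|\}=o(1). \tag{12}$$

Indeed, either $1-|f_i(x)|\le q^{-1/2}$, or $b_i\le q\exp(-(q-1)/\sqrt q)$.

Now let $x\to\bar z$. Lemma 3.2 gives $\bar z\in Z$. Pass to any subsequence on which $w\to\bar w\in W$, and define $\pi$ as in (8) with $z=\bar z$. Dividing $A(y)+B(y)\ge0$ by $q$ and taking limits, we obtain $\pi^\top e(y)\ge0$ for all $y\in D$. This is the first condition in (8), and it implies $\pi^\top\bar w\ge0$.

For $y\in Z$ we have $e(y)=0$. Taking limits without dividing by $q$, and using (12), we obtain

$$-\sum_{i\in I}\pi_i\bar w_i\,\frac{d_i(y)}{d_i(\bar z)}\ge0. \tag{13}$$

The choice $y=\bar z$ gives $\pi^\top\bar w\le0$. Thus (8) holds, and $\bar w=w(\bar z)$.

By (7) and $\pi^\top\bar w=0$, the left side of (13) equals $\nabla\varphi(\bar z)^\top(y-\bar z)$, which proves (11). Finally, the critical terms of $F_q(x)$ tend to $\varphi(\bar z)$ by Lemma 3.2, and the others tend to zero by (10). $\square$

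### 3.3 Description of the limit

To obtain convergence of the whole family $S_q$, we use o-minimality, as Graña Drummond and Peterzil [10] did for central paths. By Wilkie's theorem [19], the real field with the exponential function is o-minimal. Hence every bounded function of one variable that is first-order definable in this structure, with real parameters, has a limit at $+\infty$ [6, Chapter 3].

**Theorem 3.5.** *Let the denominators be positive on the polytope $D$, and let $\tau=1$.*

*(a) The sets $S_q$ converge in the Hausdorff metric to a nonempty compact set $S_\infty$ of minimizers of $h$ on $Z$. Moreover,*

$$\min_DF_q=\exp(h^*)+O\Bigl(\frac{\log q}q\Bigr).$$

*(b) All stationary points of (1) lie within $O(1/q)$ of $Z$. Each of their accumulation points as $q\to\infty$ is a stationary point of $h$ on $Z$.*

*(c) Let $U$ be a closed ball meeting $Z$, and suppose that all minimizers of $h$ on $Z\cap U$ lie in the interior of $U$. Then, for all large $q$, problem (1) has a local minimizer in $U$, whose distance from the set of those minimizers tends to zero.*

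*Proof.* (a) Lemma 3.3, applied at a minimizer of $h$, gives $\min_DF_q\le\exp(h^*)+O(\log q/q)$. Let $x\in S_q$, and let $z$ be its nearest point in $Z$. By Lemma 3.2, $\|x-z\|=O(1/q)$ and

$$\exp(h^*)\le\varphi(z)\le F_q(x)+O(1/q)\le\exp(h^*)+O(\log q/q). \tag{14}$$

This proves the expansion. It also shows that every accumulation point of optimal solutions minimizes $h$ on $Z$.

Since $|t|^q=\exp(q\log|t|)$ for $t\ne0$, the set $\{(q,x)\mid x\in S_q\}$ is definable. Therefore $\operatorname{dist}(y,S_q)$ converges as $q\to\infty$ for each $y\in D$. These functions of $y$ are 1-Lipschitz on a compact set, so they converge uniformly. The Hausdorff distance between two compact subsets of $D$ is the uniform distance between their distance functions on $D$. Thus $S_q$ is a Cauchy family, and it has a nonempty compact limit.

(b) This follows from Lemmas 3.2 and 3.4.

(c) Let $z^*$ minimize $h$ on $Z\cap U$, and let $x_q$ minimize $F_q$ on $D\cap U$. The points given by Lemma 3.3 for $z^*$ eventually lie in $U$, so $F_q(x_q)\le\varphi(z^*)+o(1)$. By Lemma 3.2, every accumulation point of $x_q$ lies in $Z\cap U$ and minimizes $\varphi$ there. Hence $x_q$ is eventually interior to $U$, and is then a local minimizer of (1). $\square$

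Without the normalization of $\tau$, part (a) says that the optimal $L_q$ norm is

$$\tau\Bigl(1+\frac{h^*}q+O\Bigl(\frac{\log q}{q^2}\Bigr)\Bigr).$$

When the Chebyshev solution is unique and interior, a large exponent does remove all spurious minima.

**Corollary 3.6.** *If $Z$ is a single point in the interior of $D$, then (1) has exactly one stationary point for all large $q$.*

*Proof.* Let $Z=\{z\}$ and $G_q(v)=F_q(z+v/q)$. By Theorem 3.5(b), all stationary points correspond to $v$ in a fixed ball. On this ball the noncritical terms decay exponentially, together with their first two derivatives. Thus $G_q$ converges there in the $C^2$ norm to

$$\sum_{i\in I}\exp\bigl(\nabla e_i^\top v/d_i(z)\bigr).$$

The vectors $\nabla e_i$ span $\mathbb R^n$, since otherwise $Z$ would contain a segment through $z$. The limit therefore has a positive definite Hessian, and $G_q$ is strictly convex on the ball for large $q$. $\square$

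When $Z$ is larger, the entropy usually identifies the limit completely. To make this precise, keep $D$, the functions $e_i$ and the noncritical ratios fixed. Let the critical denominators range over the open set $\Omega\subset\mathbb R^{(n+1)|I|}$ of tuples of affine functions positive on $D$, with $c_i=d_i+e_i$. By (2), all these instances have the same $\tau$, $Z$, $I$ and $W$.

**Proposition 3.7.** *Suppose that $Z$ meets the interior of $D$ and that some critical ratio is not constant. For almost every $d\in\Omega$, the function $h$ has a unique minimizer $z^*$ on $Z$, and hence $S_\infty=\{z^*\}$.*

*Proof.* The function $\Phi(d)=\min_{z\in Z}\varphi(z;d)$ is locally Lipschitz, hence differentiable almost everywhere. Let $d$ be a point of differentiability, and let $z$ be a minimizer. Since $\varphi(z;\cdot)\ge\Phi$ with equality at $d$, the two functions have the same gradient there. Its block for the coefficients of $d_i$ is

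$$-\frac{w_i(z)}{d_i(z)^2}\exp\Bigl(\frac{w_i(z)}{d_i(z)}\Bigr)\,(z,1).$$

If $w(z)\ne0$, a nonzero block determines $z$, so the minimizer is unique.

If $w(z)=0$, then $\Phi(d)=|I|$. This is also an upper bound on $\varphi$, because $0\in W$, and so $w(z^\circ)=0$. By hypothesis, $W$ is a nonzero subspace. Fix $0\ne\hat w\in W$. Condition (8) gives $\sum_{i\in I}\hat w_i/d_i(z^\circ)=0$, which holds only on a null subset of $\Omega$. $\square$

## 4 Consequences of the entropy principle

### 4.1 Failure of the strict rule

The example of Section 2.2 reflects a general feature of formula (5). Entropy is concave, and minimizing it drives the solution to the boundary of $Z$.

**Corollary 4.1.** *Suppose that $W$ is a hyperplane and that the critical denominators are not all proportional on $Z$.*

*(a) The set $S_\infty$ lies in the relative boundary of $Z$. No point of $S_\infty$ in the interior of $D$ is strict.*

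*(b) If $h$ has a unique minimizer $z^*$, then $z^*$ is a vertex of $Z$, and $\|x_q-z^*\|=O(\log q/q)$ for $x_q\in S_q$. If $z^*$ is also interior to $D$, then $\|x_q-z^*\|=\Theta(\log q/q)$.*

*Proof.* (a) Let $z$ be in the relative interior of $Z$, and choose $y\in Z$ with $\lambda(y)\ne\lambda(z)$. Extend the segment from $y$ to $z$ slightly beyond $z$ within $Z$. The projective map (5) sends it to a segment with $\lambda(z)$ in its relative interior. Since $H$ is strictly concave, $z$ does not minimize $h$. This proves the first claim.

By (2), $Z=\{x\in D\mid e(x)=0,\ |f_j(x)|\le1\ \forall j\notin I\}$. A relative boundary point of $Z$ that is interior to $D$ therefore has $|f_j|=1$ for some $j\notin I$, and is not strict.

(b) Write $z=\sum_l\alpha_lz^l$ as a convex combination of the vertices of $Z$, and put $m=\sum_{i\in I}\mu_id_i$. Then $\lambda(z)=\sum_l\alpha_l'\lambda(z^l)$ with $\alpha'_l=\alpha_lm(z^l)/m(z)$. By concavity,

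$$h(z)\ge\sum_l\alpha'_l\,h(z^l).$$

Thus $z^*$ is a vertex. Every other vertex has a larger value of $h$, and $\alpha_l'$ is at least a fixed positive multiple of $\alpha_l$. Hence $h(z)-h^*\ge\gamma\|z-z^*\|$ on $Z$ for some $\gamma>0$. The upper bound now follows from (14).

If $z^*$ is interior to $D$, then $|f_j(z^*)|=1$ for some $j\notin I$, as in (a). By (10),

$$|f_j(x_q)|\le1-(1+o(1))\frac{\log q}q .$$

Since $f_j$ is Lipschitz on $D$, the lower bound follows. $\square$

Thus the linear theory fails in both the limit point and the rate. Apart from the smallest sizes, the denominators for which the strict rule always holds can be characterized exactly.

**Corollary 4.2.** *Let $n\ge2$ and $r\ge3$, let $D$ have nonempty interior, and fix the denominators. The set $\lim_{q\to\infty}S_q$ consists of strict solutions for every choice of numerators if and only if all denominators are proportional.*

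*Proof.* If they are proportional, the residual vectors $(f_1(x),\dots,f_r(x))$ fill a polytope, namely a projective image of $D$. The point of least $L_q$ norm in a polytope converges to its strict point [14], which gives the claim.

Otherwise, suppose that $d_1/d_2$ is not constant. Choose two interior points of $D$ at which it has different values, and a hyperplane $\{u=0\}$ through both, with $u$ affine. Let $t$ lie strictly between these two values. Set

$$c_1=d_1+u,\qquad c_2=d_2-u,\qquad c_3=\delta(d_1-td_2),\qquad c_i=0\ \ (i>3),$$

where $\delta>0$ is so small that $|f_3|<1$ on $D$.

Then $Z=D\cap\{u=0\}$ and $I=\{1,2\}$, and the strict solutions are the points of $Z$ with $d_1/d_2=t$. By (5), $h$ is minimized only where $d_1/d_2$ attains its maximum or minimum over $Z$. So no point of $S_\infty$ is strict. $\square$

### 4.2 Persistence of nonconvexity

With more critical ratios, $h$ has no special shape at all, even if $Z$ has codimension one.

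**Proposition 4.3.** *Let $Q\subset\mathbb R^{n-1}$ be a nonempty polytope, let $\psi$ be continuous on $Q$, and let $\varepsilon>0$. There are an instance of (1) with $D=Q\times[-1,1]$ and $Z=Q\times\{0\}$, and constants $\alpha>0$ and $\beta$, such that*

$$|\alpha\exp h(y,0)-\beta-\psi(y)|\le\varepsilon\qquad\forall y\in Q.$$

*Proof.* Differentiating $1/(1-a^\top y)$ repeatedly with respect to $a$ at $a=0$ produces a nonzero multiple of every monomial. The derivatives are uniform limits of difference quotients. By the Weierstrass theorem, $\psi$ is therefore within $\varepsilon/3$ of a sum $\sum_{l=1}^La_l/d_l(y)$, where each $d_l$ is affine and positive on $Q$.

Put $v_0=\log2$ and $G(y,v)=\sum_l\exp\bigl(ta_lv/(v_0d_l(y))\bigr)$. For a sufficiently small fixed $t>0$, the function $(G(y,v_0)-L)/t$ is within $\varepsilon/3$ of that sum.

In the variables $(y,u)$, take the $L$ ratios $1+ta_lu/(v_0d_l(y))$, together with $N$ copies of $1+u$ and $4N$ copies of $1-u$. Then $Z=Q\times\{0\}$, all ratios are critical, and

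$$\varphi(y,0)=\min_{v\in\mathbb R}\ \bigl\{N(\exp v+4\exp(-v))+G(y,v)\bigr\}.$$

The first term has its unique minimum, $4N$, at $v_0$. Since $G>0$, the minimizer $v$ satisfies $\exp v+4\exp(-v)-4\le G(y,v_0)/N$. It therefore tends to $v_0$ uniformly as $N\to\infty$, and $\varphi(y,0)-4N\to G(y,v_0)$ uniformly. Take $N$ large, $\alpha=1/t$ and $\beta=(4N+L)/t$. $\square$

For example, let $\psi$ be the distance to a finite subset of $Q$. By Theorem 3.5(c), a single instance then has a local minimizer near each prescribed point for all large $q$. Two variables already allow any finite number of such minima.

Finally, the limit can be hard to locate even when the Chebyshev problem is trivial.

**Corollary 4.4.** *When $n$ is part of the input, it is $\mathcal{NP}$-hard to find a point at maximum-norm distance less than $1/2$ from $S_\infty$. This holds even if $Z$ is given explicitly and all denominators lie in $[1,2]$ on $D$.*

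*Proof.* Take a 3-SAT formula in $N$ variables with three literals per clause. Let $Q\subset[0,1]^N$ be defined by requiring the literal values, $y_l$ or $1-y_l$, to sum to at least one in each clause. It contains $(\frac12,\dots,\frac12)$. Set

$$D=Q\times\Bigl\{u\in[-1,1]^{2N}\Bigm|\sum_iu_i=0\Bigr\},\qquad f_{2l-1}=1+\frac{u_{2l-1}}{1+y_l},\qquad f_{2l}=1+\frac{u_{2l}}{2-y_l}.$$

Then $\tau=1$, $Z=Q\times\{0\}$, and $W$ is the hyperplane with normal $(1,\dots,1)$. By (5),

$$h(y,0)=\log N+\frac1N\sum_{l=1}^NH\Bigl(\frac{1+y_l}3,\frac{2-y_l}3\Bigr).$$

Each summand is minimized on $[0,1]$ exactly at $0$ and $1$. If the formula is satisfiable, the minimizers of $h$ are therefore its satisfying assignments, and so is the $y$-part of every point of $S_\infty$. Rounding the $y$-part of a point at distance less than $1/2$ from $S_\infty$, and testing the result, decides satisfiability. $\square$

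A large exponent thus has two quite different effects. If the Chebyshev solution is unique and interior, problem (1) eventually has a single stationary point. If it is not unique, the nonconvexity can survive for all large $q$ in the form of the entropy $h$, and the $L_q$ solutions may then approach a Chebyshev solution whose residuals are dominated by those of another.
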